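\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tensor approximation of linear and nonlinear\\ elliptic problems in long domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with elliptic Dirichlet problems on the product of a long interval and a bounded Lipschitz domain in $\R^{d-1}$. The coefficients are bounded measurable functions on the cross section. The right-hand side is a bounded elementary tensor whose axial factor is bounded and analytic in a strip. We estimate the error of the best rank-$r$ approximation, measured in $H^1$ on sections of unit length, uniformly in the length of the domain.

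For coercive linear systems, including the Stokes system, the error is at most $C\exp(-c\sqrt r)$. For scalar semilinear equations with an entire nonlinearity, and for systems with a quadratic nonlinearity in dimension $d\le3$, solutions with a length-independent local bound have an error of at most
\[
C\exp\bigl(-c(\log r/\log\log r)^{\gamma}\bigr),\qquad \gamma=2+\tfrac1{d-1}.
\]
This applies to every weak solution of the steady Navier--Stokes equations with no-slip conditions, at any Reynolds number. In the scalar class the exponent $\gamma$ is sharp for every $d\geq2$: it is attained by an equation of Poisson--Boltzmann type with generic smooth data. Thus polylogarithmic ranks, which suffice for each fixed length, do not in general suffice uniformly in the length.
\end{abstract}

\section{Introduction}

This paper is concerned with elliptic problems on cylinders $\Omega_\ell=(-\ell,\ell)\times\omega$ whose cross section $\omega\subset\R^{d-1}$ is fixed and whose length is large. Dimension reduction methods \cite{VB,PEV} replace the solution by a sum $\sum_{j\le r}\varphi_j(x_1)w_j(x')$. They pay off if the \emph{rank} $r$ is small and does not grow with $\ell$. For the Poisson equation with a separable right-hand side, Chipot, Hackbusch, Sauter and Veit \cite{CHSV} compare three constructions of such sums. Their a priori convergence rate in $r$ comes from exponential sums \cite{Gr,BH,DDGS}, which require the operator to be a sum of two commuting parts. The application they have in mind, flow in a long cylinder, lacks this structure and is nonlinear. Low-rank solvers have been tested for the Stokes system \cite{MO}, but the general bounds obtained from Sobolev regularity \cite{GH} or from iterative solvers \cite{KU} are algebraic in $r$.

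We ask which rate holds uniformly in $\ell$. The coefficients may be any bounded measurable functions of $x'$, and $\omega$ may be any bounded Lipschitz domain. The right-hand side is $g\otimes f$, with $f$ bounded and $g$ bounded and analytic in a strip. Errors are measured in $H^1$ on sections of unit length.

The first result (Theorem \ref{thm:lin}) is that commutativity is not needed. For coercive linear systems, with or without the incompressibility constraint, the error is at most $C\exp(-c\sqrt r)$ for all $\ell$. The proof combines analyticity in $x_1$, obtained by the parameter trick of \cite{An}, with the classical decay of end effects (see, e.g., \cite{Ch}).

The main result (Theorem \ref{thm:non}) concerns scalar equations with an entire nonlinearity and, for $d\le3$, systems with a quadratic one. For solutions that are locally bounded independently of $\ell$, the error is at most
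\[
\exp\bigl(-(\log r)^{\gamma-o(1)}\bigr),\qquad\gamma=2+\frac1{d-1}.
\]
So $\gamma=3$ in a channel and $\gamma=5/2$ in a pipe. We assume neither small data, nor uniqueness, nor that the solution approaches a profile independent of $x_1$. For the Navier--Stokes equations with no-slip conditions the local bound is automatic, by an argument of Ladyzhenskaya and Solonnikov \cite{LS}.

The proof estimates the Kolmogorov width of the set of all bounded local solutions. For linear equations such estimates are due to Bebendorf and Hackbusch \cite{BeH} and Babu\v ska and Lipton \cite{BL}. We use their iteration over layers, together with a volume argument akin to Li's for harmonic functions of polynomial growth \cite{Li}. Holomorphic maps are known to preserve algebraic decay of widths up to a loss in the exponent \cite{CD}. To reach $\gamma$ we also use the maximal volume principle \cite{GTy} and propagation of smallness.

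The third result (Theorem \ref{thm:low}) shows that $\gamma$ is the true exponent. For the uniquely solvable problem $-\Delta u+\mu(x')u+\kappa\sinh u=g\otimes f$ with Baire generic smooth data, no larger exponent is possible. For each fixed $\ell$ the same problem has an error of order $\exp(-c\sqrt r)$ (Corollary \ref{cor:fix}). The slower rate is therefore an effect of nonlinearity and length together.

All results concern the best approximation, and no algorithm is analysed. The constants depend on the size of the data. The lower bound is not claimed for the Navier--Stokes equations or for $g\equiv1$.

Section \ref{sec:set} states the assumptions. The upper bounds are proved in Section \ref{sec:up} and the lower bound in Section \ref{sec:low}. The last section lists the questions that remain.

\section{Setting}\label{sec:set}

Let $\omega\subset\R^{d-1}$, $d\ge2$, be a bounded Lipschitz domain. For $\ell\ge1$ put $I_\ell=(-\ell,\ell)$ and $\Omega_\ell=I_\ell\times\omega$, and write $x=(x_1,x')$. For an open set $D$, the space $V_0(D)$ is either $H_0^1(D)^N$ or, in the \emph{incompressible} case $N=d$, its divergence-free subspace. Let
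\[
a(u,v)=\int A(x')\nabla u:\nabla v ,
\]
where $A$ is real, bounded and measurable, and $A\Xi:\Xi\ge a_0|\Xi|^2$ for some $a_0>0$ and all real matrices $\Xi$. We consider solutions $u\in V_0(\Omega_\ell)$ of
\begin{equation}\label{P}
a(u,v)+\int \bigl(G_0(x',u)\cdot v+G_1(x',u):\nabla v\bigr)=\int(g\otimes f)\cdot v\qquad\forall v\in V_0(\Omega_\ell).
\end{equation}
Here $f\in L^\infty(\omega)^N$, and $g$ belongs to the Banach space $\A$ of bounded holomorphic functions on $\{|\operatorname{Im}z|<1\}$. The functions $G_i$ are measurable in $x'$ and bounded on bounded subsets of $\omega\times\mathbb C^N$. All data are real for real arguments. We treat three cases, each with an exponent $q$:
\begin{itemize}
\item[(L)] $G_0,G_1$ do not depend on $u$, and $q=2$;
\item[(Q)] $d\le3$, $G_0,G_1$ are polynomials of degree at most two in $u$, and $q=6$;
\item[(S)] $N=1$, $G_0,G_1$ are entire functions of $u$, and $q=\infty$.
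\end{itemize}
The Stokes system belongs to (L). The Navier--Stokes system is the incompressible case of (Q) with $G_0=0$ and $G_1=-uu^{\top}$.

Put $\|u\|_{X(D)}=\|u\|_{H^1(D)}+\|u\|_{L^q(D)}$, and let $S_t=(t,t+1)\times\omega$ run through the unit sections contained in $\Omega_\ell$. Our standing assumption is that, for some $M\ge1$,
\begin{equation}\label{M}
\|f\|_\infty\le M,\qquad\|g\|_\A\le M,\qquad\sup_t\|u\|_{X(S_t)}\le M .
\end{equation}
The quantity to be estimated is
\[
e_r(u)=\inf\Bigl\{\sup_t\Bigl\|u-\sum_{j=1}^r\varphi_j\otimes w_j\Bigr\|_{H^1(S_t)}:\ \varphi_j\in H_0^1(I_\ell),\ w_j\in H_0^1(\omega)^N\Bigr\}.
\]
The constants $c,C>0$ may depend on $\omega$, $N$, $M$ and the bounds for $A,G_0,G_1$, but never on $\ell$. We write $\|\cdot\|_{2,D}$ for the $L^2(D)$-norm.

In the incompressible case a cut-off function destroys the constraint. If $\operatorname{div}w=0$ and $\chi w\in H_0^1(D)^d$, then ``testing with $\chi w$'' means testing with $\chi w-z$, where
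\[
z\in H_0^1(D)^d,\qquad\operatorname{div}z=w\cdot\nabla\chi,\qquad\|\nabla z\|_{2,D}\le C\|w\cdot\nabla\chi\|_{2,D}.
\]
The constant depends only on the John constant of $D$ \cite{ADM}. If $\chi=\chi(x_1)$ and $w$ has zero flux through the cross sections, we construct $z$ separately on each section where $\chi$ varies.

\begin{lemma}\label{lem:apriori}
In case (L), and for the Navier--Stokes system, every solution of \eqref{P} satisfies \eqref{M} with a constant $M$ independent of $\ell$.
\end{lemma}

\begin{proof}
We follow \cite{LS}. Divide $\Omega_\ell$ into equal sections of length between $1$ and $2$, and fix one of them. Let $y_j$ be the integral of $|\nabla u|^2$ over this section and its $j$ neighbours on either side, as far as they exist. Put $\delta_j=y_{j+1}-y_j$. Test with $\chi u$, where $\chi(x_1)$ falls from $1$ to $0$ across the next sections. Since $\int uu^\top:\nabla(\chi u)=\frac12\int|u|^2u\cdot\nabla\chi$, the inequalities of Sobolev and Young give
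\[
y_j\le C_1(\delta_j+\delta_j^{3/2}+j+1).
\]
With $C_2=2C_1$, the bound $y_j\le C_2(j+1)$ holds for large $j$, where $\delta_j=0$. If it holds for $j+1$ and fails for $j$, then $\delta_j<C_2$, and hence $j+1<C_2+C_2^{3/2}$. So it holds for all $j\ge C_2+C_2^{3/2}$.
\end{proof}

\section{Tensor Approximation}\label{sec:up}

We first fix the local tools. Function spaces are complex in this section. Taking real parts at the end at most doubles the rank.

Near any $x_0\in\overline{\Omega_\ell}$, a bi-Lipschitz change of the variable $x'$ flattens $\partial\omega$. For small $\varrho\leq\frac12$, the \emph{patch} $D_\varrho=D_\varrho(x_0)$ is the part of $\Omega_\ell$ that is mapped into the cube of half-side $\varrho$ about the image of $x_0$. In the new coordinates it is a box with sides between $\varrho$ and $2\varrho$. Its John constant and its scaled Sobolev--Poincar\'e constants are therefore uniformly bounded. Let $V(D)$ consist of the $H^1$ functions on a patch $D$ that vanish on $\partial D\cap\partial\Omega_\ell$ and satisfy the constraint, if there is one. Let $X(D)=V(D)\cap L^q$.

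Let $R$ be the norm of the functional $a(w,\cdot)$ on $V_0(D)$. Testing with the conjugate of $\chi w$, where $0\le\chi\le1$, gives
\begin{equation}\label{cut}
\int_D\chi|\nabla w|^2\le C\bigl(\|\nabla w\|_{2,D}+R\bigr)\|w\nabla\chi\|_{2,D}+CR\|\nabla w\|_{2,D}.
\end{equation}

For $u\in X(D)$ and bounded $g$, define $\K_D(u,g)\in V_0(D)$ by
\[
a(\K_D(u,g),v)=\int_D\bigl((g\otimes f-G_0(x',u))\cdot v-G_1(x',u):\nabla v\bigr)\qquad\forall v\in V_0(D).
\]
We call $z\in V(D)$ \emph{harmonic} if $a(z,\cdot)=0$ on $V_0(D)$. Thus $u$ solves the equation in $D$ if and only if $u-\K_D(u,g)$ is harmonic.

The map $\K_D$ is holomorphic. On bounded sets it satisfies $\|\K_{D_\varrho}\|_{X(D_\varrho)}\le C\varrho^{1/3}$. Indeed, the $G_i(\cdot,u)$ are bounded in $L^3$, so their $L^2$-norms are $O(|D|^{1/6})$. This suffices in cases (L) and (Q). In case (S) we also use the $L^\infty$ estimate \cite[Theorem 8.16]{GT}, scaled to $D_\varrho$. By Cauchy's estimate we can fix $\varrho_0$ such that, for $D=D_\varrho$ with $\varrho\le\varrho_0$,
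\begin{equation}\label{K}
\|\K_D\|_{X(D)}\le1\quad\text{and}\quad\operatorname{Lip}\K_D\le\tfrac12\qquad\text{on }\ \max\{\|u\|_{X(D)},\|g\|_\infty\}\le15M .
\end{equation}
For such $u$ put $b_i=\partial_uG_i(\cdot,u)$. If $w$ has mean value zero or vanishes on $\partial D$, the inequalities of H\"older and Sobolev give
\begin{equation}\label{b}
\|b_0w\|_{2,D}+\|b_1w\|_{2,D}\le C\varrho^{1/2}\|\nabla w\|_{2,D}.
\end{equation}
We take $\varrho_0$ small enough for Lemma \ref{lem:layers} as well.

\subsection{Estimate 1: The end zones and cylinders of fixed length}

\begin{lemma}\label{lem:ana}
Let $t\in I_\ell$ and $\tau=\min\{1,\ell-|t|\}$. The map $x_1\mapsto u(x_1,\cdot)\in H_0^1(\omega)^N$ extends holomorphically to the disc $|x_1-t|<c\tau$, with norm at most $C\tau^{-1/2}$. Moreover,
\begin{equation}\label{end}
\|u\|_{H^1(\Omega_\ell\setminus\Omega_{\ell-s})}\le Cs^c\qquad(0<s<1).
\end{equation}
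\end{lemma}

\begin{proof}
Apply \eqref{cut} on $D_{2\varrho}$, with $w=u$ if this patch has a face on $\partial\Omega_\ell$, and with $u$ minus its mean value otherwise. By the Sobolev--Poincar\'e inequality this gives a reverse H\"older inequality for $\nabla u$, with data bounded in $L^3$. Gehring's lemma \cite[Chapter V, Proposition 1.1]{Gi} then bounds $\nabla u$ in $L^{2+c}$ on unit sections. Now \eqref{end} follows from the inequalities of H\"older and Poincar\'e.

For the first claim we may assume $t\le0$. Put $t_0=t-\tau$. Let $x_0\in\{t\}\times\overline\omega$ and $D=D_{\varrho_0}(x_0)$. Choose a smooth $\chi$ that equals $1$ in a ball of fixed radius about $x_0$ and is supported in a ball of radius less than $1$ whose intersection with $\Omega_\ell$ lies in $D$. For small real $\theta$ let
\[
\Phi_\theta(x)=\bigl(x_1+\theta(x_1-t_0)\chi(x),\,x'\bigr).
\]
This diffeomorphism fixes the ends of the cylinder and maps $D$ onto itself. Put $T_\theta u=u\circ\Phi_\theta$, multiplied by the adjugate of $\nabla\Phi_\theta$ in the incompressible case. Then $T_\theta$ is an automorphism of $V_0(D)$, and $w=T_\theta u-u$ lies in $V_0(D)$. After this change of variables, the equation in $D$ reads
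\begin{equation}\label{ift}
w=\K_D(u+w,g)-\K_D(u,g)+\mathcal E(\theta,u+w).
\end{equation}
Here $\mathcal E\in V_0(D)$ represents, with respect to $a$, the difference between the original and the transformed equation, so $\mathcal E(0,\cdot)=0$.

The functions $A,G_i,f$ are not affected by $\Phi_\theta$. The parameter enters only through derivatives of $\Phi_\theta$ and through the argument of $g$. In cases (L) and (Q), $\mathcal E$ is therefore holomorphic and bounded for complex $|\theta|<c$ and for $w$ in the unit ball of $\tilde X=X(D)$.

In case (S) the same holds if we define $\tilde X$ by adding to the norm the Morrey norm $\sup_{B_s}s^{-\lambda/2}\|\nabla w\|_{2,B_s\cap D}$, taken over all balls of radius $s$. For $\lambda$ slightly larger than $d-2$, the Dirichlet problem for $a$ maps data $\Psi_0+\operatorname{div}\Psi_1$, with $\Psi_i$ in this Morrey space, boundedly into $\tilde X$ \cite[Theorem 2.19]{Tr}. Also $\|u\|_{\tilde X}\le C$, by De Giorgi's theorem and Caccioppoli's inequality.

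In all cases $\K_D$ maps bounded sets of $X(D)$ to bounded sets of $\tilde X$. By \eqref{K}, the operator $I-\partial_u\K_D$ has a uniformly bounded inverse on $X(D)$, and hence on $\tilde X$. The implicit function theorem gives a holomorphic solution of \eqref{ift} with $\|w(\theta)\|_{\tilde X}\le1$ for $|\theta|<\theta_0$, where $\theta_0\ge c$. For real $\theta$, the function $T_\theta^{-1}(u+w(\theta))$ solves the original equation in $D$ with the boundary values of $u$. By \eqref{K} it equals $u$.

Where $\chi=1$, the adjugate is a constant invertible matrix. We cover $\overline\omega$ with finitely many such balls and put $J=\{|x_1-t|<c_1\tau\}$, where $c_1$ is small compared with $\theta_0$. We obtain
\[
u\bigl(x_1+\theta(x_1-t_0),\cdot\bigr)=\sum_j\theta^jv_j(x_1),\qquad\|v_j\|_{L^2(J;H_0^1(\omega))}\le C\theta_0^{-j}.
\]
By Fubini's theorem there is an $x_1\in J$ for which this identity holds for almost all small real $\theta$ and $\sum_j(\theta_0/2)^j\|v_j(x_1)\|_{H^1(\omega)}\le C\tau^{-1/2}$. The series at this point is the required extension.
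\end{proof}

The next lemma reduces the rank estimate to the approximation of all translates of $u$ from one linear space.

\begin{lemma}\label{lem:red}
Let $0<\eps<\frac12$ and $m\ge2$. Let $Y$ be a finite-dimensional subspace of $L^2((-\eps,\eps);H_0^1(\omega)^N)$ with
\[
\dist\bigl(u(t+\cdot,\cdot),Y\bigr)\le\eps\qquad\text{for all }|t|\le\ell-m .
\]
Then $e_r(u)\le C\eps^c$ for $r\ge2\dim Y+C(m+|\log\eps|)|\log\eps|$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Let $W\subset H_0^1(\omega)^N$ consist of the mean values over $(-\eps,\eps)$ of the elements of $Y$. By Lemma \ref{lem:ana}, $\dist(u(t,\cdot),W)\le C\eps^{1/2}$ for $|t|\le\ell-m$.

Put $s=\eps^{1/20}$. The set $\{s\le\ell-|t|\le m\}$ is covered by $C(m+|\log\eps|)$ of the discs of Lemma \ref{lem:ana}, taken with half their radius. For each disc we add the first $C|\log\eps|$ Taylor coefficients to $W$. The distance bound then holds for all $|t|\le\ell-s$.

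Let $P$ be the orthogonal projection onto $W$ in $H_0^1(\omega)^N$, and let $w(t)=(I-P)u(t,\cdot)$. For $|t|\le\ell-s$ we have $\|w\|\le C\eps^{1/2}$ and $\|w''\|\le Cs^{-5/2}$. A difference quotient with step $\eps^{1/4}$ gives $\|w'\|\le C\eps^{1/8}$.

Let $\chi(x_1)$ fall linearly from $1$ at $|x_1|=\ell-2s$ to $0$ at $|x_1|=\ell-s$. Then $\chi Pu$ has rank at most $\dim W$, and $u-\chi Pu=(1-\chi)u+\chi w$. The first term is $O(s^c)$ by \eqref{end} and Poincar\'e's inequality in $x_1$. The second is $O(\eps^{1/8})$ on every unit section.
\end{proof}

For $m=\ell+1$ the hypothesis is empty, which gives the following bound.

\begin{corollary}\label{cor:fix}
In cases (L), (Q) and (S), assumption \eqref{M} implies
\[
e_r(u)\le C\exp\bigl(-c\min\{\sqrt r,\,r/\ell\}\bigr).
\]
\end{corollary}

\subsection{Estimate 2: Linear systems}

\begin{theorem}\label{thm:lin}
In case (L), and in particular for the Stokes system, $e_r(u)\le C\exp(-c\sqrt r)$ for all $r\geq1$ and $\ell\geq1$.
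\end{theorem}

\begin{proof}
Assumption \eqref{M} holds by Lemma \ref{lem:apriori}. Let $m\ge2$ be an integer and $|t|\le\ell-m$. On $\Omega_m$ write $u(t+\cdot,\cdot)=v+w$, where $v\in V_0(\Omega_m)$ solves \eqref{P} with axial factor $g(t+\cdot)$. Then $w$ is harmonic, and it has zero flux in the incompressible case.

Let $y_j=\|\nabla w\|_{2,\Omega_j}^2$. Testing with a cut-off in $x_1$ gives $y_j\le C(y_{j+1}-y_j)$. Hence $y_1\le C\e^{-cm}y_m\le Cm\e^{-cm}$.

On each of the $2m$ unit intervals, replace $g(t+\cdot)$ by its Taylor polynomial of degree $m$ about the midpoint. This changes $v$ by $O(\sqrt m\,2^{-m})$ in $H^1$. The modified function lies in a space of dimension at most $2m(m+1)+1$ that does not depend on $t$. For large $m$ we can thus apply Lemma \ref{lem:red} with $\eps=\e^{-cm}$.
\end{proof}

\subsection{Estimate 3: Nonlinear problems}

\begin{theorem}\label{thm:non}
In cases (Q) and (S), every solution of \eqref{P} that satisfies \eqref{M} obeys
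\[
e_r(u)\le C\exp\Bigl(-c\Bigl(\frac{\log r}{\log\log r}\Bigr)^{\gamma}\Bigr),\qquad\gamma=2+\frac1{d-1},
\]
for all $r\ge3$ and $\ell\ge1$. In particular, this holds for every weak solution of the Navier--Stokes problem \eqref{P}.
\end{theorem}

The idea is that, on a tiny patch, solutions are close to a holomorphic family with few parameters. The deviation from this family involves many more parameters, but it is so small that a low polynomial degree suffices for them. Two lemmas provide the family.

\subsubsection{The linearised equation}

Let $b_0,b_1$ be as in \eqref{b}, or zero. Let $H_\varrho$ be the space, with the $H^1$-norm, of all $w\in V(D_\varrho)$ such that
\[
a(w,v)+\int (b_0w\cdot v+b_1w:\nabla v)=0\qquad\forall v\in V_0(D_\varrho).
\]
The point of the next lemma is that the rank does not depend on the number $K$ of layers.

\begin{lemma}\label{lem:layers}
Let $\varrho\le\varrho_0$, let $k\ge2$ and $K\ge1$ be integers, and let $\varrho'\le(1-1/k)^K\varrho$. The restriction $H_\varrho\to H_{\varrho'}$ is the sum of an operator of rank at most $Ck^{d-1}$ and an operator of norm at most $2^{1-K/2}$.
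\end{lemma}

\begin{proof}
Consider first one step $T:H_\varrho\to H_{(1-1/k)\varrho}$, and put $D=D_\varrho$. Divide the box $D$ into congruent cells with sides comparable to $\theta\varrho/k$. At most $C\theta^{-d}k^{d-1}$ cells meet the layer between the two patches.

Let $w\in H_\varrho$ have mean value zero on these cells and on $D$. For a cut-off $\chi$ across the layer, Poincar\'e's inequality gives $\|w\nabla\chi\|_{2,D}\le C\theta\|\nabla w\|_{2,D}$ and $\|w\|_{2,D}\le C\varrho\|\nabla w\|_{2,D}$. By \eqref{cut} and \eqref{b},
\[
\|Tw\|^2\le C(\theta+\varrho_0^{1/2})\|w\|^2\le\tfrac14\|w\|^2
\]
if $\theta$ and $\varrho_0$ are small. The approximation numbers of $T$ therefore satisfy $s_1\le1$ and $s_{j+1}\le\frac12$, where $j=\lceil Ck^{d-1}\rceil$.

The exterior power $\bigwedge^{2j}T$ has norm $s_1\cdots s_{2j}\le2^{-j}$. For a product $T_K\cdots T_1$ of $K$ steps it follows that
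\[
s_{2j}(T_K\cdots T_1)^{2j}\le\prod_i\Bigl\|\textstyle\bigwedge^{2j}T_i\Bigr\|\le2^{-jK}.\qedhere
\]
\end{proof}

\subsubsection{Holomorphic maps whose derivative has almost low rank}

\begin{lemma}\label{lem:vol}
Let $F$ be a holomorphic map from the ball $\|p\|<2$ of a Banach space into a Hilbert space. Assume that $\|F'(p)\|\le C_0$, where $C_0\ge1$, and that each $F'(p)$ is within $\eta^3$ of an operator of rank at most $\nu$, where $\nu\geq1$. Let $\eta>0$ be small in terms of $C_0$. Then there are a point $\|p^*\|\le1$, a subspace $\Sigma$ with $\dim\Sigma\le2\nu$, and a radius $\delta\ge c/(\nu^2|\log\eta|)$ with the following property. If $\|p-p^*\|\le\delta$, then
\[
\|F(p)-F(p^*+\sigma)\|\le\eta\qquad\text{for some }\sigma\in\Sigma,\ \|\sigma\|\le1 .
\]
\end{lemma}

\begin{proof}
For vectors $v_1,\dots,v_j$ of norm at most one put
\[
\mathcal V(p;v_1,\dots,v_j)=\eta^{-j}\|F'(p)v_1\wedge\dots\wedge F'(p)v_j\|,
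\]
with $\mathcal V=1$ for $j=0$. If $j\le2\nu$, then $\mathcal V\le(C_0/\eta)^{2\nu}$. If $j>2\nu$, split $F'(p)$ into its two parts and expand. Terms with more than $\nu$ factors from the low-rank part vanish, so
\[
\mathcal V\le2^j(C_0+1)^\nu\eta^{2j-3\nu}<\tfrac12 .
\]

Let $\mathcal M(s)$ be the supremum of $\mathcal V$ over $\|p\|\le s$, all $j$ and all $v_i$. Then $1\le\mathcal M\le(C_0/\eta)^{2\nu}$. Put $\delta_1=1/\lceil2\nu\log_2(C_0/\eta)\rceil$. By the pigeonhole principle there is an $s\le1-\delta_1$ with $\mathcal M(s+\delta_1)\le2\mathcal M(s)$. Choose $\|p^*\|\le s$ and $v_1,\dots,v_j$ with $\mathcal V\ge\mathcal M(s)/2$. Then $j\le2\nu$, and we let $\Sigma$ be the span of the $v_i$. The wedge product is holomorphic in $p$, so the Schwarz lemma gives
\[
\mathcal V(p;v_1,\dots,v_j)\ge\mathcal M(s)/4\qquad\text{for }\|p-p^*\|\le\delta_1/16 .
\]

For such $p$ and any $v$, write $F'(p)v=\sum_ic_i(p)F'(p)v_i+w(p)$, with $w(p)$ orthogonal to all $F'(p)v_i$. Replacing $v_i$ by $v/\|v\|$, or appending this vector, gives a value $\mathcal V\le2\mathcal M(s)$. Hence
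\[
|c_i(p)|\le8\|v\|,\qquad\|w(p)\|\le8\eta\|v\| .
\]

Now let $\delta=\delta_1/(300\nu)$ and $\|v\|\le\delta$. On $0\le\tau\le1$ solve the differential equation in $\Sigma$
\[
\sigma'(\tau)=\sum_ic_i(p_\tau)v_i,\qquad\sigma(0)=0,\qquad p_\tau=p^*+(1-\tau)v+\sigma(\tau).
\]
Its right-hand side is smooth, and $\|p_\tau-p^*\|\le17\nu\delta<\delta_1/16$. So the solution exists up to $\tau=1$. Since $\frac{d}{d\tau}F(p_\tau)=-w(p_\tau)$, we get $\|F(p^*+v)-F(p^*+\sigma(1))\|\le8\eta\delta\le\eta$.
\end{proof}

\subsubsection{The set of local solutions}

Here the patches lie in the infinite cylinder and are centred at a point of $\{0\}\times\overline\omega$.

\begin{lemma}\label{lem:loc}
Let $k$ be a large integer, $n=k^{d-1}$ and $h=k^{-n}$. There is a space $Y\subset V(D_{h/2})$ with $\dim Y\le k^{Cn}$ such that
\[
\dist_{H^1(D_{h/2})}(u,Y)\le C\exp(-cn^2k)
\]
for every solution $u$ in $D_{\varrho_0}$ with $\|u\|_{X(D_{\varrho_0})}\le M$ and $\|g\|_\A\le M$.
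\end{lemma}

\begin{proof}
\emph{Step 1: Parametrisation.} Let $D=D_{\varrho_0}$. The parameters are the pairs $p=(z,g)$, with $z\in X(D)$ harmonic and $g\in\A$, under the maximum norm. By \eqref{K}, the equation $U=z+\K_D(U,g)$ defines a holomorphic family of solutions $U(p)$ for $\|p\|<10M$, with $\|U(p)\|_{X(D)}\le11M$. Each $u$ of the lemma equals $U(p)$ for some $\|p\|\le2M$. Put
\[
F(p)=\bigl(U(p)|_{D_h},\,g|_{(-h,h)}\bigr)\in H^1(D_h)^N\times H^1(-h,h).
\]

\emph{Step 2: A family with few parameters.} The derivative $w=U'(p)(\dot z,\dot g)$ solves the linearised equation with right-hand side $\dot g\otimes f$. On $D_{\sqrt h}$ write $w=w_0+w_1$ with $w_0\in H_{\sqrt h}$ and $w_1\in V_0(D_{\sqrt h})$. By \eqref{b} this splitting exists and is bounded.

Both $w_1$ and $\dot g|_{(-h,h)}$ are bounded linear functions of $\dot g\in C^1[-\sqrt h,\sqrt h]$. In that space, $\dot g$ differs from its Taylor polynomial of degree $k$ by at most $h^{ck}\|\dot g\|_\A$. To $w_0$ we apply Lemma \ref{lem:layers} with $\lfloor k|\log h|/4\rfloor$ layers.

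Hence, for $\|p\|<2$, the operator $F'(p)$ is within $\eta^3$ of an operator of rank at most $\nu=\lceil Cn\rceil$, where $\eta=h^{c_1k}$ with a fixed $c_1>0$. Lemma \ref{lem:vol} yields $p^*$, $\Sigma$ and $\delta\ge k^{-C}$.

\emph{Step 3: Reconstruction from finitely many data.} Put $\eps=\eta^{n/2}$ and $K=\lceil\log_2(1/\eps)\rceil$. Then
\begin{equation}\label{eps}
|\log\eps|=\tfrac12c_1n^2k\log k,\qquad K\le k^C .
\end{equation}
Let $D^i=D_{h(1-i/(2K))}$ for $0\le i\le K$. On $D^i$ write
\[
U(p)=z_i+\K_{D^i}(U(p),g).
\]
The function $z_i$ is harmonic and has the boundary values of $U(p)$. So it depends linearly and boundedly, in $H^1$, on $U(p)|_{D_h}$. Also $\|z_i\|_{X(D^i)}\le12M$.

For harmonic functions, the norm of $X(D^{i+1})$ is at most $h^{-C}$ times the $H^1$-norm on the patch halfway between $D^{i+1}$ and $D^i$. This is Sobolev's inequality in case (Q), and local boundedness \cite[Theorems 8.17 and 8.25]{GT} in case (S). Apply Lemma \ref{lem:layers} with $b_0=b_1=0$, with $K'=\lceil CK\rceil$ layers, and with $4KK'$ in place of $k$. We obtain bounded linear maps $\Pi_i$ of rank at most $k^C$ such that
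\[
\|z-\Pi_iz\|_{X(D^{i+1})}\le\eps\|z\|_{H^1(D^i)}\qquad\text{for harmonic }z .
\]

Let $\Pi g\in L^\infty(-h,h)$ be the Taylor polynomial of $g$ of degree $K$. It differs from $g$ by $O(\eps)$. Put
\[
y(p)=(\Pi_0z_0,\dots,\Pi_{K-1}z_{K-1},\Pi g).
\]
This is a holomorphic map into a space $Z$ of dimension at most $k^C$, which we equip with the maximum norm. It satisfies
\begin{equation}\label{y}
\|y(p)\|\le13M,\qquad\|y(p)-y(\tilde p)\|\le h^{-C}\|F(p)-F(\tilde p)\|+C\eps .
\end{equation}
For $y=(y_0,\dots,y_K)\in Z$ with $\|y\|<14M$, define
\[
\Gamma_0=0,\qquad\Gamma_{i+1}(y)=y_i+\K_{D^i}(\Gamma_i(y),y_K)\big|_{D^{i+1}} .
\]
By \eqref{K} these maps are holomorphic and bounded by $15M$. The errors $\rho_i=\|U(p)-\Gamma_i(y(p))\|_{X(D^i)}$ satisfy $\rho_{i+1}\le C\eps+\rho_i/2$. Therefore
\begin{equation}\label{Gam}
\|U(p)-\Gamma_K(y(p))\|_{X(D_{h/2})}\le C\eps .
\end{equation}

\emph{Step 4: Approximation near $p^*$.} The map
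\[
(\sigma,y')\mapsto\Gamma_K\bigl(y(p^*+\sigma)+y'\bigr)
\]
is holomorphic and bounded on $\{\|\sigma\|<2,\ \|y'\|<1\}\subset\Sigma\times Z$. Truncate its Taylor series at degree $n$ in $y'$ and at degree $K$ in $\sigma$. For $\|\sigma\|\le1$ and $\|y'\|\le\eta^{1/2}$, the truncation error is at most $C(\eta^{n/2}+2^{-K})\le C\eps$. Let $Y$ be the span of the retained coefficients. Then
\[
\dim Y\le(K+1)^{2\nu}(1+\dim Z)^n\le k^{Cn}.
\]
If $\|p-p^*\|\le\delta$, then Lemma \ref{lem:vol} and \eqref{y} give $y(p)=y(p^*+\sigma)+y'$ with $\|\sigma\|\le1$ and $\|y'\|\le h^{-C}\eta+C\eps\le\eta^{1/2}$. By \eqref{Gam}, $\dist(U(p),Y)\le C\eps$ for these $p$.

\emph{Step 5: Propagation of smallness.} The class of $U(p)$ in the quotient $V(D_{h/2})/Y$ is holomorphic and bounded for $\|p-p^*\|<9M$. It is $O(\eps)$ for $\|p-p^*\|\le\delta$. Apply Hadamard's three circles theorem on each complex line through $p^*$. For $\|p-p^*\|\le3M$ it gives
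\[
\dist(U(p),Y)\le C\eps^{\vartheta},\qquad\vartheta=\frac{\log3}{\log(9M/\delta)}\ge\frac c{\log k}.
\]
This covers all $\|p\|\le2M$, and \eqref{eps} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Cover $\{0\}\times\omega$ by $Ch^{1-d}$ patches $D_{h/4}$. Join the corresponding spaces of Lemma \ref{lem:loc} by a partition of unity in $x'$ with gradients at most $h^{-C}$. This gives a subspace of $L^2((-h/2,h/2);H_0^1(\omega)^N)$ of dimension at most $k^{Cn}$.

For $|t|\le\ell-2$, the translate $u(t+\cdot,\cdot)$ is a local solution with axial factor $g(t+\cdot)$. Its distance from this subspace is therefore at most $h^{-C}\exp(-cn^2k)$. Since $|\log h|=n\log k$, Lemma \ref{lem:red} gives
\[
e_r(u)\le C\exp(-cn^2k)=C\exp(-cn^\gamma)\qquad\text{for }r\ge k^{Cn}.
\]
For large $r$, the largest admissible $k$ has $n\ge c\log r/\log\log r$. The last claim of the theorem follows from Lemma \ref{lem:apriori}.
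\end{proof}

\section{Optimality of the Exponent}\label{sec:low}

In this section we consider, on any bounded Lipschitz cross section, the problem
\begin{equation}\label{PB}
-\Delta u_\ell+\mu(x')u_\ell+\kappa\sinh u_\ell=g\otimes f\quad\text{in }\Omega_\ell,\qquad u_\ell=0\quad\text{on }\partial\Omega_\ell .
\end{equation}
Let $\mathcal D$ be the set of real data $(\kappa,\mu,f,g)$ with $\kappa>0$, $\mu,f\in C^\infty(\overline\omega)$, $\min\mu>0$ and $g\in\A$. It is an open subset of a Fr\'echet space.

Problem \eqref{PB} is monotone and has a unique bounded solution. Comparison with the solution of $-\Delta'w=1$ in $H_0^1(\omega)$, where $\Delta'$ is the Laplacian in $x'$, bounds $u_\ell$ independently of $\ell$. Together with Caccioppoli's inequality this gives \eqref{M}. So Theorem \ref{thm:non} applies to
\[
E_r=\sup_{\ell\ge1}e_r(u_\ell).
\]

\begin{theorem}\label{thm:low}
Let $d\ge2$ and $\gamma=2+1/(d-1)$.
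\begin{itemize}
\item[(a)] For every nonempty open set $\mathcal O\subset\mathcal D$ there is a $C$ such that, for all large $r$,
\[
\sup_{\mathcal O}E_r\ge\exp(-C(\log r)^\gamma).
\]
\item[(b)] For all data in a dense $G_\delta$ subset of $\mathcal D$,
\[
\liminf_{r\to\infty}\frac{\log\log(1/E_r)}{\log\log r}=\gamma .
\]
\end{itemize}
\end{theorem}

If $\kappa>0$ and $u_\ell$ has low rank, then by \eqref{PB} so does $\sinh u_\ell$. We first construct, for $\kappa=0$, a large determinant of values of $\sinh u_\ell$. We then carry this bound to $\mathcal O$ by analytic continuation.

\subsection{The case $\kappa=0$}

\begin{lemma}\label{lem:det}
Let $k$ be a large integer, $n=k^{d-1}$ and $\nu=2^{n-1}$. There are smooth real data with
\[
\kappa=0,\qquad\|\mu-1\|_{C^k}\le\tfrac12,\qquad\|f\|_{C^k}\le1,\qquad\|g\|_\A\le C,
\]
a length $\ell$, $\nu$ points $t_\alpha$ with $|t_\alpha|\le\ell-1$, and $\nu$ points $y_S$ in a fixed ball $B\Subset\omega$, such that
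\[
\bigl|\det\bigl(\sinh u_\ell(t_\alpha,y_S)\bigr)_{\alpha,S}\bigr|\ge\exp(-C\nu n^2k).
\]
\end{lemma}

\begin{proof}
Put $m=d-1$. In this proof we write $y$ for $x'$, and $\Delta,\nabla$ act on $y$. Cut-off functions are rescalings of fixed functions whose derivatives of order $i$ are at most $C^{i+1}i!^2$.

\emph{Step 1: The right-hand side.} Write $j\in\{0,\dots,n-1\}$ in base $k$ as $j=\sum_{l=1}^mi_lk^{l-1}$. For $s\in[2,3]$ put
\[
\zeta_j=\bigl((s+i_lk^{l-1}/n)^{1/2}\bigr)_{l=1}^m,\qquad\xi_j=(|\zeta_j|^2-1)^{1/2},\qquad L_j=|\zeta_j|^2-\Delta .
\]
The $\zeta_j$ form a bounded product grid with spacings at least $c/n$, and $|\zeta_j|^2=ms+j/n$. As functions of $s$, the $\xi_j$ have different branch points and are thus linearly independent. So we can fix $s$ such that the numbers $\xi_j$ are rationally independent.

Let $\chi_0\in C_0^\infty(\omega)$ equal $1$ on $B$, and let $\varsigma=n^{-C_1n}$. Define
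\[
\phi=\varsigma\chi_0\sum_j\e^{\zeta_j\cdot y}\prod_{i\ne j}\frac n{i-j},\qquad
\phi_j=\prod_{i\ne j}L_i\phi,\qquad f=\prod_iL_i\phi,\qquad g(t)=\frac1n\sum_j\cos\xi_jt .
\]
Then $L_j\phi_j=f$, and $\phi_j=\varsigma\e^{\zeta_j\cdot y}$ on $B$. For large $C_1$ we have $\|f\|_{C^n}\le1$ and $\|\phi_j\|_\infty\le4^{-n}$.

For $\mu=1+\beta$ with $\|\beta\|_\infty\le\frac12$, a bounded solution on the infinite cylinder is
\begin{equation}\label{uinf}
u(t,y)=\frac1n\sum_j\cos(\xi_jt)\,\psi_j(y),\qquad\psi_j=(L_j+\beta)^{-1}f\in H_0^1(\omega).
\end{equation}

\emph{Step 2: Control of point values by $\beta$.} Let $S$ run through the $\nu$ subsets of $\{0,\dots,n-1\}$ of odd cardinality. Choose disjoint balls in $B$ with centres $y_S$ and radius $h=c2^{-n}$. Let $\Psi(\beta)=(\psi_j(y_S))_{j,S}$, measured in the maximum norm. By the maximum principle, $L_j^{-1}$ has norm at most $\frac12$ on $L^\infty$. So $\Psi$ has uniformly bounded second derivatives, and
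\[
(\Psi'(0)\beta)_{j,S}=-L_j^{-1}(\beta\phi_j)(y_S).
\]
We claim that $\Psi'(0)$ has a right inverse with values in $C_0^\infty(B)$ whose norm, as a map into $C^k$, is at most $\e^{Cnk}$.

Let $|w_{j,S}|\le1$. Interpolation on the product grid gives polynomials $P_S$ of degree at most $mk$, with coefficients at most $k^{Ck}$, such that
\[
P_S(\zeta_j)=w_{j,S}\,\e^{-\zeta_j\cdot y_S}.
\]
Let $P_{S,i}$ be the homogeneous part of degree $i$, and let $K=2mk+2$. For $i\le mk$ choose homogeneous polynomials $Q_{S,i}$ of degree $2K-2-i$ with
\[
\Delta^{K-1-i}Q_{S,i}=\frac{P_{S,i}}{(-2)^i\,i!}.
\]
This can be done linearly and with coefficients at most $k^{Ck}$. To see this, use the inner product $\langle P,Q\rangle=(P(\partial)Q)(0)$. The adjoint of $\Delta$ is multiplication by $|y|^2$, and for homogeneous $P$
\[
\||y|^2P\|^2=\|\Delta P\|^2+(2m+4\deg P)\|P\|^2\ge\|P\|^2 .
\]
Thus $\Delta$ has a right inverse of norm at most one. In degrees up to $2K$, this norm and the coefficient norm differ by factors of at most $k^{Ck}$.

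Let $\chi$ be supported in the unit ball and equal $1$ near $0$. Put
\[
Q(y)=\sum_S\chi\Bigl(\frac{y-y_S}h\Bigr)\sum_{i\le mk}Q_{S,i}(y-y_S),\qquad\beta=\varsigma^{-1}\Delta^KQ,
\]
\[
\theta_j=\sum_{i<K}(-2\zeta_j\cdot\nabla)^i\Delta^{K-1-i}Q .
\]
By homogeneity, $\theta_j(y_S)=P_S(\zeta_j)$. The sum defining $\theta_j$ telescopes under $\Delta+2\zeta_j\cdot\nabla$, so that
\[
L_j(\e^{\zeta_j\cdot y}\theta_j)=-\e^{\zeta_j\cdot y}(\Delta+2\zeta_j\cdot\nabla)\theta_j=-\beta\phi_j+\e^{\zeta_j\cdot y}(2\zeta_j\cdot\nabla)^KQ .
\]
The derivatives of $Q$ of order $l\le3K$ are at most $k^{Ck}h^{2K-2-mk-l}$. For large $k$ this yields
\[
\|\Psi'(0)\beta-w\|\le k^{Ck}h^{mk}\le\tfrac12,\qquad
\|\beta\|_{C^k}\le\varsigma^{-1}k^{Ck}h^{-2-mk-k}\le\e^{Cnk}.
\]
The map $w\mapsto\beta$ is linear, so a Neumann series proves the claim.

The inverse function theorem now gives a number $\delta=\e^{-C_2nk}$ with the following property. For any signs $\eps_{j,S}=\pm1$ there is a smooth $\beta$ with $\|\beta\|_{C^k}\le\frac12$ and
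\[
\psi_j(y_S)=\phi_j(y_S)+n\delta\,\eps_{j,S}\qquad\text{for all }j,S .
\]

\emph{Step 3: Choice of the signs.} Let $\alpha$ run through the $\nu$ vectors in $\{\pm1\}^n$ with $\alpha_0=1$. Consider the matrix
\[
\Lambda_{\alpha,S}=\sinh\Bigl(\rho_{\alpha,S}+\delta\sum_j\alpha_j\eps_{j,S}\Bigr),\qquad\rho_{\alpha,S}=\frac1n\sum_j\alpha_j\phi_j(y_S).
\]
Multiply $\det\Lambda$ by $\prod_S\prod_{j\in S}\eps_{j,S}$ and average over all signs. Each column depends only on its own signs, and $|S|$ is odd. The average is therefore the determinant with entries
\[
(\sinh\delta)^{|S|}(\cosh\delta)^{n-|S|}\,\cosh(\rho_{\alpha,S})\prod_{j\in S}\alpha_j .
\]
The matrix $(\prod_{j\in S}\alpha_j)$ is a Hadamard matrix, with all singular values equal to $\sqrt\nu$. Since $|\rho_{\alpha,S}|\le4^{-n}$, the singular values remain at least $1$ when the factors $\cosh\rho_{\alpha,S}$ are included. So $|\det\Lambda|\ge\delta^{n\nu}$ for some choice of signs. We fix this choice and the corresponding $\beta$.

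By Kronecker's theorem there are points $t_\alpha$ at which all $\cos\xi_jt_\alpha$ are arbitrarily close to $\alpha_j$. By \eqref{uinf}, $\sinh u(t_\alpha,y_S)$ is then arbitrarily close to $\Lambda_{\alpha,S}$. Finally, the maximum principle gives $|u_\ell-u|\le C\cosh(x_1/2)/\cosh(\ell/2)$. For suitable $t_\alpha$ and large $\ell$, the determinant of the lemma thus has modulus at least $\frac12\delta^{n\nu}$.
\end{proof}

\subsection{The case of generic data}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(a) Fix $\mathbf d\in\mathcal O$. Given a large $r$, let $k$ be the least integer with $2r+1\le\nu/2$, so that $n\le C\log r$. Take the data $\mathbf d_k$, the length $\ell$ and the points of Lemma \ref{lem:det}. Put
\[
\mathbf d(s)=(1-s)\mathbf d+s\mathbf d_k .
\]
The $\mathbf d_k$ form a bounded sequence in the Fr\'echet space. Hence $\mathbf d(s)\in\mathcal O$ for $0\le s\le s_0$, with $s_0\in(0,\frac12)$ independent of $k$. Let $J(s)$ be the determinant of Lemma \ref{lem:det}, formed with the solution for the data $\mathbf d(s)$.

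For $s\in[0,1]$, the linearised operator $-\Delta+\mu+\kappa\cosh u_\ell$ has a nonnegative potential. Its inverse is therefore bounded on $L^\infty$, uniformly in $s$, $k$ and $\ell$. By the implicit function theorem, $s\mapsto u_\ell$ extends to a uniformly bounded holomorphic map on a fixed complex neighbourhood of $[0,1]$. There $|J|\le(C\nu)^\nu$.

Suppose that $E_r<\eps$ on $\mathcal O$, with $\eps$ small, and let $0\le s\le s_0$. Let $v$ be a rank-$r$ approximation of $u_\ell$ with error below $\eps$. Convolve \eqref{PB} with a product mollifier $\rho_\tau$ of width $\tau$. The gradient of $u_\ell$ is bounded in the interior, so at the points $(t_\alpha,y_S)$
\[
\kappa\sinh u_\ell=\rho_\tau*(g\otimes f)+\Delta(\rho_\tau*v)+O(\tau+\eps\tau^{-2-d/2}).
\]
The first two terms on the right form a matrix of rank at most $2r+1\le\nu/2$. For $\tau=\eps^{1/(3+d/2)}$ the remainder is $O(\eps^c)$, and $\kappa$ is bounded below. So at least half of the singular values of $(\sinh u_\ell(t_\alpha,y_S))$ are at most $C\nu\eps^c$. This gives
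\[
|J(s)|\le(C\nu)^\nu\eps^{c\nu}\qquad(0\le s\le s_0).
\]

Apply the two-constants theorem in the neighbourhood of $[0,1]$ slit along $[0,s_0]$. It gives the same bound at $s=1$ with a smaller $c$, independent of $k$. Lemma \ref{lem:det} then forces
\[
\eps\ge\exp(-Cn^2k)=\exp(-Cn^\gamma)\ge\exp(-C(\log r)^\gamma).
\]

(b) Each $e_r(u_\ell)$ is continuous in the data, so $E_r$ is lower semicontinuous. For every integer $R\ge3$, the set of data with
\[
E_r>\exp\bigl(-(\log r)^\gamma\log\log r\bigr)\qquad\text{for some }r\ge R
\]
is therefore open. By (a) it is dense. By Baire's theorem the intersection of these sets is a dense $G_\delta$ set, and on it the lower limit in (b) is at most $\gamma$. By Theorem \ref{thm:non} it is at least $\gamma$.
\end{proof}

\section{Conclusion}

We have estimated the number of cross-section functions needed for an accuracy $\eps$ in a long cylinder, under the assumptions of Section \ref{sec:set}.

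For linear systems, including Stokes flow, $O(\log^2(1/\eps))$ functions suffice for every length. This requires neither commuting operators nor regularity of the coefficients.

For the nonlinear problems the same is true for each fixed length. Uniformly in the length, a sufficient rank is
\[
\exp\Bigl((\log(1/\eps))^{\frac{d-1}{2d-1}+o(1)}\Bigr),
\]
which grows more slowly than every power of $1/\eps$. For \eqref{PB} with generic data the exponent $(d-1)/(2d-1)$ cannot be lowered. Hence no method that produces rank-$r$ tensors, whether based on exponential sums or on greedy enrichment, can converge there like $\exp(-r^c)$ uniformly in the length.

Three questions remain open. The upper and lower bounds differ by a power of $\log\log r$ in the exponent. We do not know whether the rate is attained by the Navier--Stokes equations, or by any problem with $g\equiv1$. Finally, the spaces of Lemma \ref{lem:loc} come from a maximal volume argument, and it would be useful to compute spaces of the same quality from cross-section problems alone.

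\end{document}
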